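# Optimal Slice Sampling for Relative-Error Approximation of Low Tubal Rank Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Third order tensors with an ordered mode are often close to a tensor of small tubal rank, which suggests approximating them from a few lateral and horizontal slices. We determine how many random slices this takes. Let $A$ be an arbitrary $n_1\times n_2\times n_3$ tensor. Let $L$ be a tensor of tubal rank $r$ whose Fourier slices have coherence at most $\mu$. From
$$O\big(\mu r(\log(2rn_3)+1/\epsilon)\big)$$
uniformly sampled slices of each kind, we compute a tensor $X$ of tubal rank $O(r)$ such that $\|A-X\|_F^2\le(1+\epsilon)\|A-L\|_F^2$ with probability $0.9$. Nothing is assumed about $A-L$, and a lower bound matches the count up to an absolute constant. Earlier guarantees of this type use at least order $\epsilon^{-2}$ horizontal slices and also depend on the coherence of the sampled data, even for matrices.

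## 1. Introduction

Videos, image sequences and spectral images are third order tensors in which one mode is ordered. The t-product of Kilmer and Martin [14] treats such an array as a matrix whose entries are tubes, multiplied by circular convolution. It comes with a singular value decomposition and a notion of rank, the tubal rank.

### 1.1. Approximating a tensor from its slices

Suppose that $A$ is well approximated by an unknown tensor $L$ of tubal rank $r$. We read $c$ random lateral slices and $l$ random horizontal slices of $A$. The goal is a low rank tensor $X$ with
$$\|A-X\|_F^2\le(1+\epsilon)\|A-L\|_F^2. \tag{1.1}$$

Tarzanagh and Michailidis [23] proposed the t-CUR decomposition for this task. Their central guarantee [23, Corollary 3.10], on which their recovery theorem rests, gives relative error with probability $1-\delta$ from
$$c=O\big(\epsilon^{-2}\varrho\log\varrho\,\log(1/\delta)\big),\qquad l=O\big(\epsilon^{-2}\varrho_c\log\varrho_c\,\log(1/\delta)\big).$$
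Here $\varrho$ measures the coherence of $L$, and $\varrho_c\ge c$ measures that of the sampled lateral slices. This leaves three difficulties.

- The number of horizontal slices grows at least like $\epsilon^{-4}$.
- The parameter $\varrho_c$ depends on the noise. One corrupted horizontal slice can make it comparable to $n_1$, however incoherent $L$ is.
- The parameter $\varrho$ averages over frequencies, and such an average cannot control the number of slices (Remark 5.3).

### 1.2. Main contributions

- We obtain (1.1) from $O(\mu r(\log(2rn_3)+1/\epsilon)\log(2/\delta))$ slices of each kind, all drawn in advance (Theorem 4.1). Only $L$ must be incoherent. No spectral gap or knowledge of the noise level is needed.
- For constant $\delta$, no estimator succeeds with fewer uniformly sampled slices, up to an absolute constant (Theorem 5.1).
- Further slices, drawn by leverage scores, turn the output into a t-CUR decomposition (Corollary 4.3). Some such step is necessary, since a t-CUR decomposition built on the uniform sample itself need not satisfy (1.1) for any choice of core (Remark 5.2).

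### 1.3. Related work on randomized tensor factorization

The bounds of [23] extend the matrix results of Drineas, Mahoney and Muthukrishnan [11] and of Mackey, Talwalkar and Jordan [18]. The regression argument of Sarlós [19] saves a factor $1/\epsilon$ in each of their two stages. The table compares the counts for $n_3=1$ and constant $\delta$, with $\mu_C$ the coherence of the sampled columns.

| | columns | rows | coherence required of |
|---|---|---|---|
| [18, 23] | $\tilde O(\mu r/\epsilon^2)$ | $\tilde O(\mu_C\mu r/\epsilon^4)$ | row space of $L$, sampled columns |
| the same, with [19] | $\tilde O(\mu r/\epsilon)$ | $\tilde O(\mu_C\mu r/\epsilon^2)$ | row space of $L$, sampled columns |
| Theorems 4.1, 5.1 | $\Theta(\mu r(\log 2r+1/\epsilon))$ | $\Theta(\mu r(\log 2r+1/\epsilon))$ | row and column spaces of $L$ |

Linear dependence on $1/\epsilon$ is known under other conditions. Boutsidis and Woodruff [5] select $O(r/\epsilon)$ rows and columns after reading the whole matrix. Bakshi, Chepurko and Woodruff [3] read $\tilde O(nr/\epsilon)$ entries of a positive semidefinite matrix.

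Chiu and Demanet [7] assume, as we do, only that $L$ is incoherent. Their spectral norm bound carries a factor that grows with the dimension. Krishnamurthy and Singh [17] obtain additive error when every column is spread out. For the t-product, Su, You, Cai and Huang [22] analyze uniform sampling for exact decomposition. Akdodshoev, Leplat and Ahmadi-Asl [1] select $r$ slices, with error factors that grow with $r$, under frequency alignment assumptions. We know of no earlier bound of the form (1.1) from uniformly sampled rows and columns under a condition on $L$ alone.

Our proofs draw on several known ideas.

- The barrier arguments descend from Batson, Spielman and Srivastava [4] and their randomized versions [6, 8, 21]. Log-determinant potentials are used in online row sampling [9].
- Splitting the spectrum into geometric scales is familiar from sampling recovery [16].
- The last step in the proof of Theorem 3.1 is a form of the Calderón property of Hilbert couples [2]. We prove it with a basis used by Fuchs and Caves [12].
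- Our penalties are factorization norms in the spirit of [20]. Obtaining leading constant one from first order optimality follows [15].

Section 2 fixes notation. Section 3 gives the interpolation theorem behind our method, and Section 4 gives the algorithm and its guarantees. Section 5 contains the lower bounds, and Section 6 concludes. Proofs are in the Appendix.

## 2. Mathematical preliminaries

**Tensors.** For $X\in\mathbb C^{n_1\times n_2\times n_3}$, the Fourier slices $\hat X_k$ are the frontal slices of its discrete Fourier transform along the third mode. The t-product multiplies corresponding Fourier slices, and we write it by juxtaposition. Adjoints, pseudoinverses, projectors, square roots and membership in a set of matrices are understood slice by slice. A matrix is identified with the tensor whose Fourier slices all equal it. The tubal rank is $\max_k\operatorname{rank}\hat X_k$. For a projector $P$ we write $\bar P=I-P$.

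**Norms.** We set $\langle X,Y\rangle=n_3^{-1}\sum_k\operatorname{Re}\operatorname{tr}(\hat X_k^*\hat Y_k)$, so that $\|X\|_F^2=\langle X,X\rangle$. The spectral norm is $\|X\|=\max_k\|\hat X_k\|$. The norms $\Omega_i$ and $\Gamma$ below are extended from matrices to tensors as root mean squares over the Fourier slices. This extension commutes with duality. We write $|x|$ for the Euclidean norm of a vector and $\|\cdot\|_*$ for the nuclear norm of a matrix. The letter $K$ denotes absolute constants.

**Sampling.** Fix positive probability vectors $p$ on $[n_1]$ and $q$ on $[n_2]$. Draw $j_1,\dots,j_c$ independently from $q$, and let $S_2$ have columns $e_{j_t}/\sqrt{cq_{j_t}}$. Define $S_1$ independently from $l$ draws from $p$. Then $AS_2$ and $S_1^*A$ consist of rescaled lateral and horizontal slices of $A$.

### 2.1. Coherence and factorization norms

Fix an integer $r\ge1$ and numbers $\tau_1,\tau_2\ge r$. Let
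$$\mathcal M_2=\{M\in\mathbb C^{n_2\times n_2}:\ 0\preceq M\preceq I,\ \operatorname{tr}M\le r,\ M_{jj}\le\tau_2q_j\text{ for all }j\}.$$
Define $\mathcal M_1$ in the same way from $n_1,\tau_1,p$. Both sets are convex and compact. If $0\preceq M'\preceq M\in\mathcal M_i$, then $M'\in\mathcal M_i$.

**Definition 2.1 (Admissible tensor).** A tensor $L$ is *admissible* if, for every $k$, the projectors onto the column space and the row space of $\hat L_k$ belong to $\mathcal M_1$ and $\mathcal M_2$, respectively.

For uniform sampling and $\tau_1=\tau_2=\mu r$, this says that every Fourier slice has rank at most $r$ and coherence at most $\mu$, as in [22]. A tensor that is $(\mu,r)$-coherent in the sense of [23] is admissible with these parameters. That definition bounds the sum of the leverage scores over all frequencies by $\mu r/n_i$, and so it also forces $\mu\ge n_3$.

**Definition 2.2 (Factorization norms).** For a matrix $Z$, let
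$$\Omega_1(Z)=\min\{\|F\|_F:Z=M^{1/2}F,\ M\in\mathcal M_1\},\qquad \Omega_2(Z)=\min\{\|F\|_F:Z=FM^{1/2},\ M\in\mathcal M_2\},$$
$$\Gamma(Z)^2=\min\{\Omega_1(Z_1)^2+\Omega_2(Z_2)^2:Z=Z_1+Z_2\}.$$

The number $\Omega_2(Z)^2$ is the minimum of $\operatorname{tr}Y$ subject to $\left(\begin{smallmatrix}Y&Z\\Z^*&M\end{smallmatrix}\right)\succeq0$ and $M\in\mathcal M_2$. It is therefore convex in $Z$, and $\Omega_2$ is a norm. Its dual is $\Omega_2^*(N)=\max_{M\in\mathcal M_2}\|NM^{1/2}\|_F$. The definitions and the polar decomposition give
$$\Omega_2(\Phi Z)\le\|\Phi\|\,\Omega_2(Z),\qquad \Omega_2^*(\Phi N)\le\|\Phi\|\,\Omega_2^*(N),\qquad \Omega_2(FG^*)\le\sqrt a\,\|F\|_F\ \text{ if } GG^*\in a\mathcal M_2. \tag{2.1}$$
Also $\|Z\|_F\le\Omega_i(Z)$, and hence $\|Z\|_F\le\sqrt2\,\Gamma(Z)$. Statements about the second mode have mirror images for the first, which we use without comment.

Given $X$, let $M$ maximize $\operatorname{tr}(XMX^*)$ over $\mathcal M_2$ in each Fourier slice. Let $P(X)$ be the spectral projector of $M$ for the eigenvalues at least $1/2$. Define $Q(X)$ symmetrically from $\mathcal M_1$.

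**Lemma 2.3.** *The projector $P=P(X)$ belongs to $2\mathcal M_2$ and has tubal rank at most $2r$. For every $Z$ and every admissible $L$,*
$$\Omega_2(Z\bar P)\le\sqrt6\,\Omega_2(Z),\qquad \|L\bar P\|_F\le\sqrt6\,\|X-L\|_F.$$

### 2.2. Standard probabilistic tools

A *batch of level $s$* is a pair $(S_1,S_2)$ with $l=\lceil s\tau_1\rceil$ and $c=\lceil s\tau_2\rceil$. Different batches are independent.

**(F1) Sampled products [10].** For fixed $B$, $\mathbb E\|BS_2\|_F^2=\|B\|_F^2$. If $G$ is fixed and $(GG^*)_{jj}\le\tau q_j$ in every Fourier slice, then $\mathbb E\|B(I-S_2S_2^*)G\|_F^2\le\tau\|B\|_F^2/c$.

**(F2) Matrix Chernoff bound [24].** Suppose each Fourier slice of $V$ has at most $r$ columns, which are orthonormal, and $(VV^*)_{jj}\le\tau q_j$. Then $V^*S_2S_2^*V\succeq I/2$ in all slices, except with probability $rn_3e^{-c/(8\tau)}$.

**(F3) Medians [13].** The *median* of $m$ points in a normed space is the one among them that centers the smallest ball containing more than half of them. Suppose the points are independent and each lies within $\eta$ of a target with probability at least $3/4$. Then the median lies within $3\eta$, except with probability $e^{-m/8}$. In particular, mean squared error $\sigma^2$ for each point yields squared error at most $36\sigma^2$ for the median.

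**(F4) Gaussian sketches.** Let $\Pi=w^{-1}\sum_{i=1}^wg_ig_i^{\top}$, with independent standard Gaussian vectors $g_i$. For $2\le m\le w$ and fixed complex vectors $x,y$, Bernstein's inequality gives $(\mathbb E|x^*(\Pi-I)y|^m)^{1/m}\le K\sqrt{m/w}\,|x||y|$.

## 3. Approximate tensor decompositions with bounded coefficients

A few random slices cannot approximate an arbitrary tensor in Frobenius norm. They can do so in the weaker norm $\Omega_2^*$, which tests only against incoherent directions. Throughout, $\kappa=74$.

**Theorem 3.1.** *Let $B$ be any fixed tensor with $n_2$ lateral slices. There is a tensor $T$, depending on $B$ and $S_2$, such that $\|T\|\le\kappa$ and*
$$\mathbb E\,\Omega_2^*(B-BS_2T)^2\le\frac{10\kappa^2\tau_2}{c}\,\|B\|_F^2.$$

The probabilities $q$ need bear no relation to $B$, and no logarithm appears. Because $\|T\|$ is bounded, suitable coefficients can be learned from the horizontal slices. Let
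$$T_B\in\operatorname*{argmin}_{\|T\|\le\kappa}\ \Omega_2^*\big(S_1^*B-S_1^*BS_2T\big). \tag{3.1}$$

**Corollary 3.2.** *For fixed $B$ and a batch of level $s$, we can write $B-BS_2T_B=N_1+N_2$ with*
$$\mathbb E\big[\Omega_1^*(N_1)^2+\Omega_2^*(N_2)^2\big]\le K\|B\|_F^2/s.$$

## 4. Tensor completion from sampled slices

### 4.1. Proposed algorithm

The algorithm starts from a constant factor approximation and refines it with batches of doubling size. Each round fits incoherent projectors $Q,P$ to the current iterate. The part of the residual that they capture is estimated by plain averaging. The remaining part is estimated by Corollary 3.2 and shrunk by a penalty. A last step reduces the rank. The constants $K_1,K_2$ are fixed in the proof.

> **Algorithm 1.** Input: $r,\tau_1,\tau_2,p,q$ and $\epsilon,\delta\in(0,1)$.
>
> Set $\gamma=1/5000$, $J=\lceil\log_2(1/\epsilon)\rceil+12$, $m_t=\lceil8\log(2^{J-t+3}/\delta)\rceil$ and $m=m_J$.
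>
> **1. Start.** For each of $m$ batches of level $8\log(16rn_3)$, form $AS_2T$, where $T$ minimizes $\|S_1^*A-S_1^*AS_2T\|_F$ over $\|T\|\le\sqrt2$. Let $X_0$ be their median in Frobenius norm.
>
> **2. Refine.** For $t=1,\dots,J$, put $Q=Q(X_{t-1})$, $P=P(X_{t-1})$, $B=A-X_{t-1}$ and
> $$\Theta_t(Z)^2=\|Z\|_F^2+\gamma\,\Omega_1(\bar QZ\bar P)^2+\gamma\,\Omega_2(\bar QZ\bar P)^2.$$
> For each of $m_t$ batches of level $K_12^t$, form
> $$QS_1S_1^*B+\bar QBS_2S_2^*P+\bar QBS_2T_B\bar P. \tag{4.1}$$
> Let $\tilde B$ be their median in the dual norm $\Theta_t^*$. Let $X_t$ minimize $\Theta_t(X)^2-2\langle X_{t-1}+\tilde B,X\rangle$.
>
> **3. Average.** Put $Y=\sum_{t=1}^J3^tX_t\big/\sum_{t=1}^J3^t$.
>
> **4. Compress.** Put $P=P(Y)$ and $B=A-Y$. Find $M_i\in\mathcal M_i$ and a pair $F=(F_1,F_2)$ such that
> $$Y\bar P=\mathcal G(F):=M_1^{1/2}F_1+F_2M_2^{1/2},\qquad \|F\|_F^2:=\|F_1\|_F^2+\|F_2\|_F^2=\Gamma(Y\bar P)^2.$$
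> Let $H$ be the Frobenius median of the pairs $(M_1^{1/2}S_1S_1^*B,\ BS_2S_2^*M_2^{1/2})$ over $m$ batches of level $288/\epsilon$. Put $F'=F+H/2$. Draw $\Pi_1,\Pi_2$ as in (F4) with $w=K_2rm$.
>
> **Return** $X=YP+\mathcal G(\Pi_1F_1',\,F_2'\Pi_2)$.

For real data, taking the real part of $X$ does not increase the error and at most doubles the tubal rank.

### 4.2. Running time

All indices can be drawn before $A$ is accessed, and only the sampled slices are read. Every optimization splits over the Fourier slices. In total there are $n_3\operatorname{polylog}(2/(\epsilon\delta))$ semidefinite programs, each of size polynomial in $n_1$, $n_2$ and the batch size. We take them to be solved exactly. The improvement concerns the number of slices read: the computation is heavier than for t-CUR, and we have not optimized constants.

### 4.3. Theoretical guarantees

**Theorem 4.1.** *Let $A$ be any tensor and $L$ any admissible tensor. Algorithm 1 reads*
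$$O\Big(\tau_i\Big(\log(2rn_3)+\frac1\epsilon\Big)\log\frac2\delta\Big)$$
*horizontal $(i=1)$ and lateral $(i=2)$ slices of $A$. Its output $X$ has tubal rank $O(r\log(2/\delta))$, and with probability at least $1-\delta$,*
$$\|A-X\|_F^2\le(1+\epsilon)\|A-L\|_F^2.$$

When the truncated t-SVD of $A$ is admissible, it may be taken as $L$. When $A$ is a noisy observation of $L$, the theorem gives a recovery bound.

**Corollary 4.2.** *Let $E=A-L$. On the event of Theorem 4.1,*
$$\|X-L\|_F\le\min\Big\{(2+\epsilon)\|E\|_F,\ \ K\sqrt{r\log(2/\delta)}\,\|E\|+\sqrt\epsilon\,\|E\|_F\Big\}.$$

This bound involves the noise on all slices. The bound in [23, Theorem 4.2] involves only the errors on the sampled slices, and that form cannot hold for arbitrary errors. If the sampled slices of $L$ are all multiplied by $1+t$, their t-CUR recombination is $(1+t)L$.

The output can also be expressed through actual slices.

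**Corollary 4.3 (t-CUR).** *Run Algorithm 1 with accuracy $\epsilon/7$ and $\delta=1/50$. Two further rounds of sampling give subtensors $C$ and $R$, with $O(rn_3(\log(2rn_3)+1/\epsilon))$ lateral and horizontal slices respectively, and a core $U$ of tubal rank $O(r)$. With probability at least $0.9$,*
$$\|A-CUR\|_F^2\le(1+\epsilon)\|A-L\|_F^2.$$
*No other entries are read. If $L$ is $(\mu,r)$-coherent in the sense of [23], the total number of slices read is $O(\mu r(\log(2rn_3)+1/\epsilon))$.*

## 5. Lower bounds

Here $p$ and $q$ are uniform. An *estimator* is any randomized function of the sampled slices and their indices.

**Theorem 5.1.** *Let $\tau_2\ge\max\{r,2\}$ be an integer, $\tau_1\ge r$ and $0<\epsilon\le1/2$. Suppose that $r$ divides $n_1$, that $\tau_2\lfloor1/(2\epsilon)\rfloor$ divides $n_2$, and that $l<\min\{\epsilon,1/r\}\,n_1$ and $c\le n_2/4$. If an estimator satisfies (1.1) with probability at least $0.9$ for every real $A$ and every real admissible $L$, then*
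$$c\ge\tau_2\max\Big\{\frac1{5\epsilon},\ \frac13\log\frac{rn_3}2\Big\}.$$
*The same holds with the two modes exchanged.*

The bound on $c$ does not depend on $l$. For large tensors, extra slices of one kind therefore cannot replace slices of the other.

**Remark 5.2 (The sampled spans do not suffice).** Let $u=n^{-1/2}\mathbf 1\in\mathbb R^n$ and
$$A=\begin{pmatrix}uu^\top&u\\u^\top&-3\end{pmatrix},\qquad L=\begin{pmatrix}uu^\top&0\\0&0\end{pmatrix}.$$
Then $L$ is admissible with $r=1$ and $\tau_1=\tau_2=2$, and $\|A-L\|_F^2=11$. A uniform sample of size $o(n)$ misses the last row and column with probability $1-o(1)$. Every product $CUR$ is then a multiple of $vv^\top$, where $v=(u^\top,1)^\top$. Since $v^\top Av=0$, we get $\|A-CUR\|_F^2\ge\|A\|_F^2=12$.

**Remark 5.3 (Averaged coherence does not suffice).** Take $n_2=n_3=n$ and $\hat A_k=\mathbf 1(e_k+e_{-k})^\top$, with indices modulo $n$. This real tensor has tubal rank one, and the parameter of [23] is $\varrho=1$. With $L=A$, relative error means $CUR=A$. This requires a lateral index from every pair $\{k,-k\}$, so $c\ge n/2$. The counts in [23, Corollary 3.10] therefore need a parameter that controls each frequency, as $\tau_2$ does.

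## 6. Conclusion

Relative error approximation against a tensor of tubal rank $r$ and coherence $\mu$ takes $\Theta(\mu r(\log(2rn_3)+1/\epsilon))$ uniformly sampled slices of each kind, with no condition on the residual. It remains open whether this many slices allow an output of tubal rank exactly $r$, or a running time close to that of t-CUR.

## Appendix

### A.1. Proof of Lemma 2.3

We work in one Fourier slice. By construction $P\preceq2M$ and $\bar P\preceq2(I-M)$. The first inequality gives $P\in2\mathcal M_2$ and $\operatorname{rank}P\le2r$. For $M'\in\mathcal M_2$,
$$\bar PM'\bar P\preceq2M'+2PM'P\preceq2M'+4M\in6\mathcal M_2.$$
With (2.1), this gives the bound on $\Omega_2(Z\bar P)$.

Let $P_V\in\mathcal M_2$ project onto the row space of $L$. Optimality of $M$ gives
$$\|X\bar P\|_F^2\le2\operatorname{tr}\big(X(I-M)X^*\big)\le2\|X\bar P_V\|_F^2\le2\|X-L\|_F^2.$$
Hence $\|L\bar P\|_F\le(1+\sqrt2)\|X-L\|_F\le\sqrt6\,\|X-L\|_F$. ∎

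### A.2. Two barrier lemmas

Let $b(1),\dots,b(n_2)$ be vectors. Write $\mathbb E_q$ for the average over $j\sim q$ with the sample held fixed. Put $\Sigma=\mathbb E_q\,bb^*$ and $b_t=b(j_t)$. A sequence of functions on $[n_2]$ is *predictable* if its $t$-th member depends only on $j_1,\dots,j_{t-1}$.

**Lemma A.1.** *If $\Sigma\preceq\lambda I$ with $\lambda>0$, there are predictable functions $u_t\ge0$ such that $\mathbb E\,u_t(j_t)\le\operatorname{tr}\Sigma/c$ and, for every sample,*
$$\frac1c\sum_{t=1}^c\frac{b_tb_t^*}{\lambda+u_t(j_t)}\preceq2I.$$

*Proof.* Put $G_0=c\lambda I$ and
$$R_t=(G_{t-1}+\Sigma)^{-1},\qquad u_t(j)=\lambda\,b(j)^*R_tb(j),\qquad G_t=R_t^{-1}-\frac{b_tb_t^*}{1+b_t^*R_tb_t}.$$
By the Sherman–Morrison formula, $G_t^{-1}=R_t+R_tb_tb_t^*R_t\succ0$. Its conditional mean given the past is
$$R_t+R_t\Sigma R_t\preceq(R_t^{-1}-\Sigma)^{-1}=G_{t-1}^{-1},$$
because $1+x\le(1-x)^{-1}$ on $[0,1)$. Therefore $\mathbb ER_t\preceq\mathbb EG_{t-1}^{-1}\preceq I/(c\lambda)$, which gives the first claim. Finally, $G_c\succ0$ says that $\sum_tb_tb_t^*/(1+b_t^*R_tb_t)\preceq c\lambda I+c\Sigma\preceq2c\lambda I$. ∎

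**Lemma A.2.** *Let $\Lambda\succ0$ be fixed, and let $\chi_t$ be predictable functions with values in $\{0,1\}$. There is a random function $\omega:[n_2]\to[0,1]$ such that, for every sample,*
$$\mathbb E_q[\omega\,bb^*]\preceq4\Lambda+\frac4c\sum_t\chi_t(j_t)\,b_tb_t^*,$$
*and*
$$\mathbb E\,\mathbb E_q(1-\omega)\le\frac1c\sum_t\Pr\big(\chi_t(j_t)=0\big)+\frac2c\log\det(I+\Lambda^{-1}\Sigma).$$

*Proof.* Put $G_0=c\Lambda$ and
$$z_t(j)=b(j)^*G_{t-1}^{-1}b(j),\qquad \Sigma_t=\mathbb E_q\frac{\chi_t\,bb^*}{1+z_t},\qquad G_t=G_{t-1}-\tfrac14\Sigma_t+\chi_t(j_t)b_tb_t^*.$$
Let $\alpha_t=\operatorname{tr}(G_{t-1}^{-1}\Sigma_t)=\mathbb E_q[\chi_tz_t/(1+z_t)]\le1$. Subtracting $\Sigma_t/4$ preserves positive definiteness and lowers $\log\det$ by at most $\alpha_t/2$. Adding the rank one term then raises it by at least
$$\chi_t(j_t)\log\big(1+z_t(j_t)\big)\ge\chi_t(j_t)\frac{z_t(j_t)}{1+z_t(j_t)}.$$
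The right side has conditional mean $\alpha_t$. Since $G_c\preceq c\Lambda+\sum_tb_tb_t^*$, Jensen's inequality gives
$$\tfrac12\sum_t\mathbb E\alpha_t\le\mathbb E\log\det G_c-\log\det G_0\le\log\det(I+\Lambda^{-1}\Sigma).$$
Take $\omega=c^{-1}\sum_t\chi_t/(1+z_t)$. The first claim follows from $G_c\succ0$. The second follows from $\mathbb E_q(1-\omega)=c^{-1}\sum_t\big(\mathbb E_q(1-\chi_t)+\alpha_t\big)$. ∎

### A.3. Proof of Theorem 3.1

By linearity of expectation, it suffices to treat one Fourier slice. So let $B\ne0$ be a matrix. Put $\nu=\|B\|_F$, $C=BS_2$ and $b(j)=Be_j/\sqrt{q_j}$. Then $\Sigma=BB^*$ and $CC^*=c^{-1}\sum_tb_tb_t^*$.

For $a\in\mathbb Z$, let $\mathcal H_a$ be the spectral subspace of $\Sigma$ for the interval $(4^{a-1},4^a]$. For a vector $f$, let $f_a$ be its projection onto $\mathcal H_a$. Write $f_{\le h}=\sum_{a\le h}f_a$ and $f_{>h}=\sum_{a>h}f_a$. Every $b(j)$ is orthogonal to the kernel of $\Sigma$.

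**Step 1: small eigenvalues.** Apply Lemma A.1 to the projections of the $b(j)$ onto each nonzero $\mathcal H_a$, with $\lambda=4^a$. Call the resulting functions $u_{a,t}$, and put $u_t=\sum_au_{a,t}$. Then $\mathbb Eu_t(j_t)\le\nu^2/c$. Let $\chi_{h,t}$ be the indicator of $u_t\le4^h$.

Fix $f$ and let $\xi_{a,t}=|f_a^*b_t|/\sqrt{4^a+u_{a,t}(j_t)}$. Lemma A.1 gives $c^{-1}\sum_t|\xi_t|^2\le2|f|^2$, where $\xi_t=(\xi_{a,t})_a$. By Cauchy–Schwarz,
$$2^{-h}|f_{\le h}^*b_t|\le\sum_{a\le h}2^{a-h}\xi_{a,t}+2^{-h}\sqrt{u_t(j_t)}\,|\xi_t|.$$
Take the $\ell_2$ norm over those $h$ with $\chi_{h,t}(j_t)=1$. The first term contributes at most $2|\xi_t|$, by Young's inequality. The second contributes at most $\sqrt{4/3}\,|\xi_t|$. Since $(2+\sqrt{4/3})^2<10$, the numbers $\psi_h=c^{-1}\sum_t\chi_{h,t}(j_t)|f_{\le h}^*b_t|^2$ satisfy
$$\sum_h4^{-h}\psi_h\le20|f|^2. \tag{A.1}$$

**Step 2: large eigenvalues.** For each $h$, apply Lemma A.2 on $\bigoplus_{a>h}\mathcal H_a$, with the functions $\chi_{h,t}$ and with $\Lambda_h=16^h\Sigma^{-1}$. Call the result $\omega_h$. If this subspace is zero, take $\omega_h=1$. Using $|x+y|^2\le2|x|^2+2|y|^2$ twice, we obtain
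$$\mathbb E_q\big[\omega_h|f^*b|^2\big]\le16|C^*f|^2+\varphi_h,\qquad \varphi_h=16\psi_h+8f_{>h}^*\Lambda_hf_{>h}+2f_{\le h}^*\Sigma f_{\le h}. \tag{A.2}$$
For $\sigma>0$, both $\sum_{4^h<\sigma}4^h/\sigma$ and $\sum_{4^h\ge\sigma}\sigma/4^h$ are at most $4/3$. With (A.1), this gives
$$\sum_h4^{-h}\varphi_h\le\big(320+\tfrac{32}3+\tfrac83\big)|f|^2\le334|f|^2. \tag{A.3}$$

**Step 3: one weight for all scales.** Define
$$d_j=\frac{\nu^2}{2c}+\sum_h4^h\big(1-\omega_h(j)\big),\qquad D=\operatorname{diag}(d_j)\succ0.$$
These numbers are finite and do not depend on $f$. Since $\log(1+x^2)\le2\sqrt x$, each eigenvalue $\sigma$ of $\Sigma$ satisfies $\sum_{4^h<\sigma}4^h\log(1+\sigma^2/16^h)\le4\sigma$. Lemma A.2 therefore gives
$$\mathbb E\sum_jq_jd_j\le\frac{\nu^2}{2c}+\frac4{3c}\sum_t\mathbb Eu_t(j_t)+\frac{8\nu^2}c\le\frac{10\nu^2}c. \tag{A.4}$$

Fix $\lambda>0$ and $j$. The least $h$ with $4^h\ge2(\lambda+d_j)$ satisfies $\omega_h(j)\ge1/2$ and $4^h<8(\lambda+d_j)$. Hence
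$$\frac1{\lambda+d_j}\le16\sum_{h:\,4^h\ge\lambda}4^{-h}\omega_h(j).$$
Combining this with (A.2), (A.3) and $16\cdot334\le\kappa^2$, we get
$$\mathbb E_q\frac{|f^*b|^2}{\lambda+d}\le\kappa^2\big(\lambda^{-1}|C^*f|^2+|f|^2\big).$$
Now $f^*Bg=\sum_j\sqrt{q_j}\,f^*b(j)\,g_j$, so Cauchy–Schwarz gives
$$|f^*Bg|^2\le\kappa^2\big(\lambda^{-1}|C^*f|^2+|f|^2\big)\big(\lambda|g|^2+|D^{1/2}g|^2\big).$$
Taking the infimum over $\lambda$ yields, for all $f$ and $g$,
$$|f^*Bg|\le\kappa\big(|C^*f|\,|g|+|f|\,|D^{1/2}g|\big). \tag{A.5}$$

**Step 4: existence of $T$.** Let $Z\ne0$ have the size of $B$. A thin SVD of $ZD^{1/2}$ gives $Z=FG^*$, where $G$ has full column rank and $\|F\|_F\|D^{1/2}G\|_F=\|ZD^{1/2}\|_*$. Put $W_1=F^*CC^*F$, $W_2=G^*G$ and
$$W=W_2^{-1/2}\big(W_2^{1/2}W_1W_2^{1/2}\big)^{1/2}W_2^{-1/2}.$$
Then $W\succeq0$ and $WW_2W=W_1$. Let $o_i$ be an orthonormal eigenbasis of $W$, with eigenvalues $y_i$. We have $|C^*Fo_i|=y_i|Go_i|$, and so
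$$\sum_i|C^*Fo_i|\,|Go_i|=\operatorname{tr}(WW_2)=\|C^*FW_2^{1/2}\|_*=\|C^*Z\|_*.$$
Apply (A.5) to each term of $Z=\sum_i(Fo_i)(Go_i)^*$, and bound the sum of the second terms by Cauchy–Schwarz. This gives
$$\langle B,Z\rangle\le\kappa\|C^*Z\|_*+\kappa\|ZD^{1/2}\|_*.$$
The right side is the support function of the compact convex set $\{CT+ND^{1/2}:\|T\|,\|N\|\le\kappa\}$. Hence $B=CT+ND^{1/2}$ for some such $T$ and $N$. Finally,
$$\Omega_2^*(ND^{1/2})^2\le\kappa^2\max_{M\in\mathcal M_2}\operatorname{tr}(DM)\le\kappa^2\tau_2\sum_jq_jd_j,$$
and (A.4) completes the proof. ∎

### A.4. Proof of Corollary 3.2

Put $Z=B-BS_2T_B$. Condition on $S_1$ and apply Theorem 3.1 to $S_1^*B$. By (3.1) and (F1),
$$\mathbb E\,\Omega_2^*(S_1^*Z)^2\le10\kappa^2\|B\|_F^2/s.$$
Next condition on $S_2$, and apply the mirror image of Theorem 3.1 to the concatenation $B'=[B,\ BS_2]$. This gives $B'=\Phi S_1^*B'+N'$, with $\|\Phi\|\le\kappa$ and $\mathbb E\,\Omega_1^*(N')^2\le20\kappa^2\|B\|_F^2/s$.

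Let $T'=\left(\begin{smallmatrix}I\\-T_B\end{smallmatrix}\right)$, so that $Z=B'T'$ and $\|T'\|^2\le1+\kappa^2$. Then $Z=N'T'+\Phi S_1^*Z$. Take $N_1=N'T'$ and $N_2=\Phi S_1^*Z$, and apply (2.1). The bounds on $\|\Phi\|$ and $\|T'\|$ hold for every sample, so no independence between the factors is needed. ∎

### A.5. Proof of Theorem 4.1

Write $E=A-L$, $\nu=\|E\|_F$ and $e(X)=\|A-X\|_F^2-\nu^2$.

**Step 1: the starting point.** Let $U$ and $V$ be orthonormal bases of the column and row spaces of $L$, slice by slice. Consider one batch. By (F2), with probability at least $7/8$, both $V^*S_2S_2^*V$ and $U^*S_1S_1^*U$ dominate $I/2$. On this event,
$$T_0=(V^*S_2)^\dagger V^*,\qquad \Phi_0=U(S_1^*U)^\dagger$$
have norms at most $\sqrt2$ and satisfy $LS_2T_0=L=\Phi_0S_1^*L$.

Let $x=\|S_1^*E\|_F+\sqrt2\|S_1^*ES_2\|_F$. Comparing the minimizer $T$ with $T_0$ gives $\|S_1^*A(I-S_2T)\|_F\le x$. Hence $\|S_1^*L(I-S_2T)\|_F\le2x$, and
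$$\|L-AS_2T\|_F\le\|\Phi_0S_1^*L(I-S_2T)\|_F+\|ES_2T\|_F\le2\sqrt2\,x+\sqrt2\,\|ES_2\|_F.$$
By (F1), the last expression has root mean square at most $9\nu$. It exceeds $26\nu$ with probability at most $1/8$. By (F3), except with probability $\delta/8$,
$$\theta_0:=\|X_0-L\|_F\le78\nu.$$

**Step 2: one round.** Condition on the batches used before round $t$. For one new batch, $B$ minus the estimate (4.1) equals $\Xi+\bar Q(N_1+N_2)\bar P$. Here $N_1,N_2$ come from Corollary 3.2, and
$$\Xi=Q(I-S_1S_1^*)B+\bar QB(I-S_2S_2^*)P.$$
By Cauchy–Schwarz, the squared $\Theta_t^*$ norm of this error is at most
$$\|\Xi\|_F^2+\gamma^{-1}\big(\Omega_1^*(N_1)^2+\Omega_2^*(N_2)^2\big).$$
By (F1), Lemma 2.3 and Corollary 3.2, its mean is at most $K\|B\|_F^2/(K_12^t)$. Choose $K_1$ large enough. Then (F3) shows that, except with probability $\delta2^{-(J-t+3)}$,
$$\eta_t^2:=\Theta_t^*(B-\tilde B)^2\le2^{-t-7}\|B\|_F^2\le2^{-t-6}(\nu^2+\rho^2), \tag{A.6}$$
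where $\rho=\|X_{t-1}-L\|_F$.

Let $\pi(Z)=\Theta_t(Z)^2-\|Z\|_F^2$, which is the square of a seminorm. Put $\theta_t=\Theta_t(X_t-L)$ and $\tilde A=X_{t-1}+\tilde B$. Optimality of $X_t$ says that $2(\tilde A-X_t)$ is a subgradient of $\pi$ at $X_t$. Since $A-\tilde A=B-\tilde B$,
$$e(X_t)+\|X_t-L\|_F^2=2\langle A-X_t,L-X_t\rangle\le\pi(L)-\pi(X_t)+2\eta_t\theta_t.$$
Use $\pi(X_t)\ge\frac12\pi(X_t-L)-\pi(L)$ and $2\eta_t\theta_t\le4\eta_t^2+\theta_t^2/4$. This gives
$$e(X_t)+\tfrac14\theta_t^2\le2\pi(L)+4\eta_t^2.$$

Since $\bar QL=\bar QLVV^*$, Lemma 2.3 and (2.1) give
$$\Omega_2(\bar QL\bar P)\le\sqrt6\,\Omega_2(\bar QL)\le\sqrt6\,\|\bar QL\|_F\le6\rho.$$
The same bound holds for $\Omega_1$, so $2\pi(L)\le144\gamma\rho^2\le\rho^2/32$. With (A.6) and $\rho\le\theta_{t-1}$, we conclude that
$$e(X_t)+\tfrac14\theta_t^2\le\tfrac1{16}\theta_{t-1}^2+\tfrac1{16}2^{-t}\nu^2. \tag{A.7}$$

**Step 3: averaging.** Multiply (A.7) by $3^t$ and sum over $t$. This gives
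$$\sum_{t=1}^J3^t\Big(e(X_t)+\tfrac1{16}\theta_t^2\Big)\le\tfrac3{16}\big(\theta_0^2+(3/2)^J\nu^2\big).$$
For every $Z$, the splitting $Z=QZ+\bar QZP+\bar QZ\bar P$ with the projectors of round $t$ shows that
$$\Gamma(Z)\le2\sqrt2\,\|Z\|_F+\Omega_2(\bar QZ\bar P)\le74\,\Theta_t(Z).$$
Put $\beta=10^{-5}\le(16\cdot74^2)^{-1}$ and $g=\Gamma(Y-L)$. Divide by $\sum_t3^t\ge3^J$, and use the convexity of $e$ and $\Gamma^2$. We obtain
$$e(Y)+\beta g^2\le\tfrac3{16}(78^2+1)2^{-J}\nu^2\le\tfrac\epsilon2\nu^2. \tag{A.8}$$

**Step 4: compression.** Now $P=P(Y)$ and $B=A-Y$. By Lemma 2.3 and (2.1),
$$\|F\|_F=\Gamma(Y\bar P)\le\Gamma\big((Y-L)\bar P\big)+\Omega_1(L\bar P)\le\sqrt6\,g+\sqrt6\,\|Y-L\|_F\le6g.$$
The linear map $\mathcal G$ has norm at most $\sqrt2$. Let $H_0=\mathcal G^*B=(M_1^{1/2}B,\,BM_2^{1/2})$ and $\eta=\|H-H_0\|_F$. By (F1), (F3) and (A.8), except with probability $\delta/8$,
$$\eta^2\le\tfrac\epsilon4\|B\|_F^2\le\tfrac\epsilon2\nu^2.$$
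The tensor $Y'=YP+\mathcal G(F')=Y+\frac12\mathcal G(H)$ satisfies
$$e(Y')\le e(Y)-\langle H_0,H\rangle+\tfrac12\|H\|_F^2=e(Y)-\tfrac12\|H_0\|_F^2+\tfrac12\eta^2. \tag{A.9}$$
Put $z^2=g^2+\|H_0\|_F^2+\eta^2$ and $H'=\mathcal G^*(A-Y')=H_0-\frac12\mathcal G^*\mathcal G(H)$. Both $\|F'\|_F$ and $\|H'\|_F$ are at most $7z$.

We have $X-Y'=\mathcal G(\Delta)$, where $\Delta=((\Pi_1-I)F_1',\,F_2'(\Pi_2-I))$. Each entry of a Fourier slice of $F_2'(\Pi_2-I)M_2^{1/2}$ is a bilinear form as in (F4), and $\|M_2^{1/2}\|_F^2\le r$. The same holds for the first component. Also, $\langle A-Y',X-Y'\rangle=\langle H',\Delta\rangle$ is the real part of a sum of such forms. Minkowski's inequality and Cauchy–Schwarz give the following bounds on $L^m$ norms with respect to $\Pi_1,\Pi_2$:
$$\big\|\,\|X-Y'\|_F\big\|_{L^m}\le K\sqrt{mr/w}\;z,\qquad \big\|\langle H',\Delta\rangle\big\|_{L^m}\le K\sqrt{m/w}\;z^2.$$
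Choose the integer $K_2$ large enough. By Markov's inequality, except with probability $2e^{-m}\le\delta/4$,
$$e(X)=e(Y')-2\langle H',\Delta\rangle+\|X-Y'\|_F^2\le e(Y')+\beta z^2.$$
Together with (A.8) and (A.9), this gives $e(X)\le e(Y)+\beta g^2+\eta^2\le\epsilon\nu^2$.

**Step 5: counting.** The failure probabilities sum to at most $\delta/8+\delta/4+\delta/8+\delta/4<\delta$. The tubal rank of $X$ is at most $2r+2w$. The levels of all batches sum to
$$8m\log(16rn_3)+K_1\sum_{t=1}^J2^tm_t+\frac{288m}\epsilon=O\Big(\Big(\log(2rn_3)+\frac1\epsilon\Big)\log\frac2\delta\Big),$$
because $\sum_{t\le J}2^t(J-t)\le2^{J+1}$. ∎

### A.6. Proof of Corollary 4.2

The first bound is the triangle inequality. For the second, put $Z=X-L$ and let $r'=O(r\log(2/\delta))$ be its tubal rank. Expanding (1.1) gives
$$\|Z\|_F^2\le2\langle E,Z\rangle+\epsilon\|E\|_F^2\le2\sqrt{r'}\,\|E\|\,\|Z\|_F+\epsilon\|E\|_F^2.$$
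Solving this quadratic inequality proves the claim. ∎

### A.7. Proof of Corollary 4.3

Let $V$ be an orthonormal basis of the row space of $X$, with at most $r'=O(r)$ columns in each Fourier slice. Draw $S_2$ with probabilities proportional to $\sum_k(\hat V_k\hat V_k^*)_{jj}$. Indices of probability zero correspond to zero rows of $V$ and can be ignored. Then (F1) and (F2) apply to $V$ with $\tau=r'n_3$.

Put $A_\perp=A(I-VV^*)$ and $X'=AS_2(V^*S_2)^\dagger V^*$. On the event of (F2),
$$X'=AVV^*+A_\perp S_2S_2^*V(V^*S_2S_2^*V)^{-1}V^*.$$
Since $A_\perp V=0$, it follows that
$$\|A-X'\|_F^2\le\|A_\perp\|_F^2+4\|A_\perp(I-S_2S_2^*)V\|_F^2.$$
Also $\|A_\perp\|_F\le\|A-X\|_F$. By (F1), (F2) and Markov's inequality, $O(rn_3(\log(2rn_3)+1/\epsilon))$ draws give $\|A-X'\|_F^2\le(1+\epsilon/7)\|A-X\|_F^2$ with probability at least $0.96$.

Repeat the argument in the first mode, with an orthonormal basis $U'$ of the column space of $X'$. This gives $X''=U'(S_1^*U')^\dagger S_1^*A$, at the cost of another factor $1+\epsilon/7$. (If $X$ or $X'$ is zero, take $X''=0$.)

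Put $C=AS_2$ and $R=S_1^*A$. Since $U'=CC^\dagger U'$, we have $X''=CUR$ with $U=C^\dagger U'(S_1^*U')^\dagger$. The rescalings of the slices can be absorbed into $U$. The total failure probability is at most $0.1$, and $(1+\epsilon/7)^3\le1+\epsilon$. The last assertion follows from $\mu\ge n_3$. ∎

### A.8. Proof of Theorem 5.1

Write $\tau=\tau_2$. In both parts we bound the average failure probability on a random input.

**The term in $\epsilon$.** Let $a=\lfloor1/(2\epsilon)\rfloor\ge1/(4\epsilon)$. Fix sets $I_0\subseteq I_1\subseteq[n_2]$ with $|I_1|=n_2/\tau$ and $|I_0|=|I_1|/a$. For a uniform sign vector $\xi\in\{\pm1\}^{n_1}$, put
$$A=\xi\mathbf 1_{I_0}^\top,\qquad L=a^{-1}\xi\mathbf 1_{I_1}^\top.$$
Then $L$ is admissible and $\|A-L\|_F^2=(1-1/a)\|A\|_F^2\le(1-2\epsilon)\|A\|_F^2$. So (1.1) implies $\|A-X\|_F^2<(1-\epsilon)\|A\|_F^2$.

With probability at least $1-c/(a\tau)$, the sample misses $I_0$. In that case, flip $\xi$ at all unsampled horizontal indices. The resulting input $A'$ is equally likely and produces the same observations. Since $\|A-A'\|_F^2\ge4(1-\epsilon)\|A\|_F^2$, no output succeeds for both. Hence $\frac12(1-c/(a\tau))\le0.1$, which gives $c\ge\tau/(5\epsilon)$.

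**The logarithmic term.** Split $[n_1]$ into $r$ equal blocks. There are $n'\ge n_3/2$ classes $\{k,-k\}$ of frequencies. For each class, independently, choose a uniformly random partition of $[n_2]$ into equal parts $I_{k,1},\dots,I_{k,\tau}$. Put
$$\hat A_k=\hat A_{-k}=\sum_{i=1}^r\xi_{k,i}\mathbf 1_{I_{k,i}}^\top,$$
where $\xi_{k,i}$ has independent signs on the $i$-th block and vanishes elsewhere. The tensor $L=A$ is real and admissible, so (1.1) demands $X=A$.

Let $N$ count the pairs $(k,i)$, with one $k$ per class and $i\le r$, for which the sample misses $I_{k,i}$. Every block contains an unsampled horizontal index. So if $N\ge1$, some sign is unobserved, and the estimator fails with conditional probability at least $1/2$.

Condition on the sample, which has $c'\le c$ distinct lateral indices. A given part is missed with probability
$$\prod_{j=0}^{c'-1}(1-x_j),\qquad x_j=\frac{n_2/\tau}{n_2-j}\le\frac4{3\tau}\le\frac23.$$
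Since $1-x\ge e^{-2x}$ on $[0,2/3]$, this is at least $e^{-3c/\tau}$. Two parts of one partition are both missed with probability $\prod_j(1-2x_j)_+\le\prod_j(1-x_j)^2$. Different partitions are independent. Hence $\mathbb EN^2\le\mathbb EN+(\mathbb EN)^2$.

If $c\le\frac\tau3\log(rn')$, then $\mathbb EN\ge1$, and so $\Pr(N\ge1)\ge(\mathbb EN)^2/\mathbb EN^2\ge1/2$. The estimator would then fail with probability at least $1/4$, a contradiction. ∎
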